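# Parametric-Rate PAC Learnability of Stable Selective State-Space Models under Sharp Excitation Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning a stable selective state-space model, or an affine linear parameter-varying (LPV) system, from one time series with correlated inputs. A recent PAC bound gives parameter error $\widetilde O(N^{-\zeta})$ with $\zeta=\frac12-\frac{b}{2\log(1/\rho)}$. Here $\rho$ is the contraction rate, and the regressor Gram matrices $G_L$ must be known and satisfy $\|G_L^{-1}\|=O(e^{bL})$ with $b<\log(1/\rho)$. We give an algorithm that does not use $G_L$ and has the optimal error $O(\sqrt{\log(2/\delta)/N})$ with probability $1-\delta$ whenever $b<2\log(1/\rho)$. At $b=2\log(1/\rho)$, consistent learning can be impossible. For almost every system, no growth condition is needed. The same rate holds as soon as one Gram matrix, of depth logarithmic in the state dimension, is nonsingular. This depth is optimal up to an additive constant.

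## 1 Introduction

In a selective state-space model (SSM), the matrices of a linear recurrence depend on the current input. The best-known example is the Mamba core (Gu & Dao, 2023). When the matrices are affine in known features, the model is an affine LPV system, a class that also contains bilinear and switched systems. In forecasting and control, such a model often has to be learned from a single record with correlated inputs.

Anonymous (2026, Theorem 5.1), cited below as [A], proved a PAC bound for this problem. That learner estimates a truncated input–output expansion and applies the Ho–Kalman algorithm. The truncation depth $L$ must grow with $N$ to remove the bias, and the conditioning of $G_L$ deteriorates as it grows. This trade-off produces the exponent $\zeta$, which tends to zero as $b$ approaches $\log(1/\rho)$.

**Contribution.** We prove the error bound $K\sqrt{\log(2/\delta)/N}$ in three situations:

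1. For every minimal stable system, if $b<2\log(1/\rho)$. This contains the setting of [A].
2. For almost every stable system, if $G_L\succ0$ for a single $L\le 2\log_m n+5$. Here $n$ is the state dimension and $m\ge2$ is the number of features, including the constant.
3. For every minimal stable system, if the features are analytic and nonredundant, zero input is admissible, and $2n+1$ consecutive inputs have a density.

Lower bounds show that the threshold in 1, the depth in 2 up to an additive constant, and the rate are optimal.

**Motivation for a finite excitation condition.** Growth conditions exclude systems with long memory, even for ideal inputs. If the input and one scheduling variable are independent, i.i.d. and uniform on $[-1,1]$, then $b=\log 3$. The theorem of [A] then needs $\rho<1/3$, and gives $\zeta\approx0.044$ at $\rho=0.3$. We obtain the exponent $1/2$ for this input and every $\rho<1$. A condition on one matrix can also be checked: if $G_L$ is singular, so is its sample version, almost surely.

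**Related work.** The model class, regressors and error measure below are those of [A]. Rácz et al. (2025) and Sattar et al. (2025) give finite-sample bounds for switched and bilinear systems with i.i.d. excitation. For dependent data, Petreczky et al. (2026) derive parameter errors $O(\sqrt{\log N}/N^{1/4})$ from generalization bounds. Stamouli et al. (2024) obtain the optimal rate for nonlinear least squares, assuming a positive definite information matrix and quadratic identifiability. Xodarev (2026) studies a different problem, the prediction risk of selective feature maps trained on many sample paths.

Excitation conditions of finite order are classical for time-invariant systems (Ljung, 1999). For switched systems, Petreczky & Bako (2011) give sufficient conditions that involve mode sequences of every length. For LPV systems, Verhoek et al. (2021) define excitation relative to a representation of the system.

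Several of our tools are borrowed:

- Comparing tangent spaces to prove generic uniqueness comes from tensor decomposition (Chiantini & Ottaviani, 2012).
- Proving generic rank by a small-parameter limit is standard; see Petrica & Popescu (2024) for differential equations.
- Rank stabilization comes from nonlinear observability theory (Sontag, 1979).
- Our analysis of gradient descent follows the scheme of Sattar & Oymak (2022).

**Novelty of the paper.** The parametric rate is to be expected once global identifiability and nondegenerate information are known. The new part is to derive both from Gram-matrix conditions, allowing arbitrary dependence between input and scheduling, and to determine how weak these conditions can be.

## 2 Selective SSMs as affine LPV systems

**Notation.** Random quantities are bold. We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ is the spectral norm of a matrix, or the $L^2$ norm of one sample of a stationary process. Put $Q=\{0,\dots,n_p\}$ and $m=n_p+1$. The words and nonempty words over $Q$ form $Q^*$ and $Q^+$, and $|w|$ is the length of $w$.

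### 2.1 The model class

The data come from the stationary solution of
$$
\begin{aligned}
\mathbf x[k+1]&=A(\mathbf p[k])\mathbf x[k]+B(\mathbf p[k])\mathbf u[k]+\mathbf w[k],\\
\mathbf y[k]&=C(\mathbf p[k])\mathbf x[k]+D(\mathbf p[k])\mathbf u[k]+\mathbf v[k].
\end{aligned}\tag{1}
$$
Here $\mathbf x[k]\in\mathbb R^n$, $\mathbf u[k]\in\mathbb R^{n_u}$ and $\mathbf y[k]\in\mathbb R$. We have $A(p)=\sum_{q\in Q}p_qA_q$ with $p_0=1$, and likewise for $B,C,D$. The scheduling lies in a known compact set $\mathcal P\subset[-1,1]^{n_p}$ whose affine hull is $\mathbb R^{n_p}$. A selective SSM is the case $\mathbf p[k]=\phi(\mathbf u[k])$.

A model is a vector $\theta=(A_q,B_q,C_q,D_q)_{q\in Q}\in\mathbb R^d$, with $d=m(n+1)(n+n_u)$. An invertible matrix $S$ acts by
$$S\cdot\theta=(SA_qS^{-1},SB_q,C_qS^{-1},D_q)_q.$$
Set
$$
\varrho(\theta)=\max_{p\in\mathcal P}\|A(p)\|,\qquad \Theta=\{S\cdot\theta:\ \varrho(\theta)<1,\ S\text{ invertible}\}.
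$$
Thus $\Theta$ consists of the quadratically stable models. It is open and star-shaped about $0$, hence connected. For $\theta\in\Theta$, let $\mathbf x_\theta,\mathbf y_\theta$ be the stationary state and output of (1) without noise.

### 2.2 Markov parameters and regressors

For $v\in Q^*$, let $A_v=A_{v_0}\cdots A_{v_{|v|-1}}$, the empty product being $I$. The Markov parameters are $M_q=D_q$ and $M_{qvq'}=C_qA_vB_{q'}$. For $w\in Q^+$, put
$$
\mathbf z_w[k]=\mathbf u[k-|w|+1]\prod_{j<|w|}\mathbf p_{w_j}[k-j].
$$
Let $G_L$ be the matrix of second moments of the coordinates of $(\mathbf z_w[k])_{1\le|w|\le L}$.

A model is *minimal* if the columns of the $A_vB_q$ and the rows of the $C_qA_v$, for $|v|<n$, each span an $n$-dimensional space. We use the following realization theorem (Petreczky et al., 2017).

**(R)** If $\theta$ is minimal, and $\theta'$ has the same state dimension and Markov parameters, then $\theta'=S\cdot\theta$ for some invertible $S$.

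### 2.3 PAC learnability: informal statement

**Theorem 2.1 (informal).** *Every minimal model with contraction rate $\rho$ can be learned at rate $N^{-1/2}$ if $\lambda_{\min}(G_L)$ decays exponentially more slowly than $\rho^{2L}$. Almost every stable model can be learned at that rate if one Gram matrix of logarithmic depth is nonsingular.*

## 3 The learning algorithm

The learner receives $(\mathbf y[k],\mathbf p[k],\mathbf u[k])_{k=0}^{N-1}$, the dimension $n$, a cap $r\in(0,1]$ and an integer $J\ge2$. Let $\hat{\mathbf y}_\theta$ be the noise-free output of $\theta$ started from $x[0]=0$. Define
$$
\widehat{\mathcal L}(\theta)=\frac1N\sum_{k=0}^{N-1}(\mathbf y[k]-\hat{\mathbf y}_\theta[k])^2,\qquad
\kappa(\theta)=\max\Big\{|\theta|,\frac1{1-\varrho(\theta)}\Big\},
$$
with $\kappa=\infty$ when $\varrho\ge1$. The sets $\mathcal K_R=\{\kappa\le R\}$ are compact and convex.

1. **Coarse search.** Let $\theta^{(0)}$ minimize $\widehat{\mathcal L}+\kappa/J$ over the grid $\mathcal G=\{\theta\in J^{-1}\mathbb Z^d\cap\mathcal K_J:\varrho(\theta)\le r\}$.
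2. **Refinement.** Run $\lceil J^2\log N\rceil$ steps of $\theta^{(t+1)}=\theta^{(t)}-J^{-1}\nabla\widehat{\mathcal L}(\theta^{(t)})$. Return the last iterate $\hat\theta$.

We measure the error in the Ho–Kalman basis used in [A] (Cox et al., 2018). A selection picks $n$ rows $C_qA_v$, forming $\mathsf O(\theta)$, and $n$ columns of the $A_vB_q$, forming $\mathsf R(\theta)$. Fix a selection whose Hankel matrix $\mathsf O\mathsf R$ is nonsingular at the true model $\theta_*$. The Ho–Kalman realization of the Markov parameters of $\theta$ is $\mathrm{HK}(\theta)=\mathsf R(\theta)^{-1}\cdot\theta$, taken to be $0$ if the Hankel matrix is singular. Set
$$
\mathrm{EstErr}=|\mathrm{HK}(\hat\theta)-\mathrm{HK}(\theta_*)|.
$$
This dominates the largest Frobenius error of a single matrix, which is the quantity bounded in [A]. The selection is not used to compute $\hat\theta$.

## 4 Assumptions

**Assumptions on the data generator.**

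**Assumption 4.1 (Stability and minimality).** The model $\theta_*$ is minimal. For some $P\succ0$ and $\rho\in(0,1)$, it satisfies $A(p)^TPA(p)\preceq\rho^2P$ on $\mathcal P$.

After a change of basis by $P^{1/2}$, we take $\varrho(\theta_*)\le\rho$. We write $\mathbf y_*=\mathbf y_{\theta_*}$.

**Assumption 4.2 (Summable dependence).** The process $\mathbf e=(\mathbf u,\mathbf p,\mathbf w,\mathbf v)$ has the form
$$\mathbf e[k]=F(\boldsymbol\iota[k];\boldsymbol\xi[k],\boldsymbol\xi[k-1],\dots).$$
Here $\boldsymbol\xi$ is i.i.d., and $\boldsymbol\iota[k]=\boldsymbol\iota[0]+k \bmod\tau$ is an independent, uniformly distributed phase. The measurable map $F$ takes values in
$$\mathcal E=\{(u,p,w,v):p\in\mathcal P,\ |u|,|w|,|v|\le K_e\}.$$
Changing only $\boldsymbol\xi[k-j]$ changes $F$ by at most $\gamma_j$, and $\Gamma=\sum_j\gamma_j<\infty$.

This is a worst-case form of the dependence measure of Wu (2005). The phase allows periodic inputs.

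**Assumption 4.3 (Orthogonality).** $\mathbb E[(\mathbf y[k]-\mathbf y_*[k])\mathbf z_w[k]]=0$ for all $w\in Q^+$.

Assumption 4.4 of [A] implies Assumption 4.2, with $\tau=1$ and geometric $\gamma_j$, by Lemma B.4 there. Assumption 4.6 of [A] implies Assumption 4.3, by expanding the noise response.

**Assumptions on the excitation.** For $m\ge2$, put
$$
h=\max\{1,\lceil\log_m n\rceil\},\qquad L_*=2h+3\le2\log_mn+5 .
$$
Any one of the following conditions will suffice.

**(E1)** $\|G_L^{-1}\|\le K_Ge^{bL}$ for all $L$, with $b<2\log(1/\rho)$.

**(E2)** $m\ge2$, $G_{L_*}\succ0$, and $\theta_*\notin\mathcal Z$. Here $\mathcal Z\subset\Theta$ is the Lebesgue-null set of Proposition B.8, which is determined by the law of $(\mathbf p,\mathbf u)$.

**(E3)** $G_1\succ0$, and $(\mathbf p[k],\mathbf u[k])=\psi(\mathbf s[k])$ for a real-analytic map $\psi$ on a connected open subset $U$ of a Euclidean space. The law of $(\mathbf s[1],\dots,\mathbf s[2n+1])$ on $U^{2n+1}$ is not singular with respect to Lebesgue measure, and $\psi(s^\circ)\in\mathcal P\times\{0\}$ for some $s^\circ\in U$.

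The matrix in (E2) has at most $2n_um^5n^2$ rows.

Condition (E3) also covers structured models, such as diagonal ones, which may lie in a null set. For example, let $\mathbf u[k]=\sum_{j\ge0}H_j\boldsymbol\xi[k-j]$, with absolutely summable $H_j$, invertible $H_0$, and bounded innovations that have a density. Let $\mathbf p=\phi(\mathbf u)$, with $\phi$ analytic (softplus is allowed) and $\phi(0)\in\mathcal P$. Then (E3) holds if the functions $\phi_q(u)u^{(l)}$, with $\phi_0=1$, are linearly independent.

## 5 Main result

**Theorem 5.1 (Parametric rate).** *Suppose Assumptions 4.1–4.3 hold. Suppose also that (E1) holds and $r=\rho$, or that (E2) or (E3) holds and $r=1$. Then there are constants $K,J_0$ with the following property. For all $J\ge J_0$, $\delta\in(0,1)$ and $N\ge3$ such that*
$$
N\ge J^{23}(\log N)^2\log(2/\delta),\tag{2}
$$
*with probability at least $1-\delta$,*
$$
\mathrm{EstErr}\le K\sqrt{\frac{\log(2/\delta)}{N}}.\tag{3}
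$$
*The constants do not depend on $N,\delta,J$. Under (E1), they depend on the law of $\mathbf e$ only through $K_e,\Gamma,\tau,K_G,b$.*

Call a learner *consistent at* $\theta$ if each Markov parameter of its output converges in probability to that of $\theta$.

**Theorem 5.2 (Sharpness).** *The following statements hold even for learners that know the law of $\mathbf e$. In each, Assumptions 4.2 and 4.3 are satisfied.*

*(i) For every $\rho\in(0,1)$, there is an input with $\|G_L^{-1}\|\le\|G_L^{-1}\|_1\le4\rho^{-2L}$ for all $L$, under which a continuum of non-isomorphic minimal models with $n=1$ and $\varrho=\rho$ generate the same data.*

*(ii) Let $m\ge2$, $n_u=1$ and $1\le L\le2\log_mn-1$. There is a periodic input with $G_L\succ0$ for which no learner is consistent at almost every $\theta\in\Theta$.*

*(iii) Fix any input satisfying Assumption 4.2 with $K_e\ge1$, and any $\theta\in\Theta$. There is a bounded i.i.d. noise law with the following property. For $\delta<1/16$ and $N\ge\log(1/\delta)$, put $\varepsilon=(\pi K_e)^{-1}\sqrt{\log(1/\delta)/N}$, and obtain $\theta'$ from $\theta$ by adding $\varepsilon$ to one entry of $D_0$. Every learner has error at least $\varepsilon/2$ in $D_0$ with probability greater than $\delta$, under $\theta$ or under $\theta'$.*

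The proofs are in Appendix B. The main step shows that each excitation condition makes $\theta\mapsto\mathbf y_\theta$ determine $\theta_*$ up to a change of basis, both globally and to first order (Section B.3). The coarse search then lands near a copy of $\theta_*$, and gradient descent contracts to within the sampling error of the gradient (Section B.4).

**Discussion of Theorem 5.1.** The hypotheses of [A, Theorem 5.1] imply Assumptions 4.1–4.3 and (E1), because $\|G_L^{-1}\|\le\|G_L^{-1}\|_1$. In that whole setting, (3) replaces $\widetilde O(N^{-\zeta})$ by $O(N^{-1/2})$. It removes the logarithmic factors even when $b=0$. The learner needs the set $\mathcal P$ in place of the matrices $G_L$. Truncation now occurs only in the identifiability proof, so it does not affect the rate.

Theorem 5.2(i) shows that $2\log(1/\rho)$ is the exact threshold for learning every system. It also shows that the exceptional set in (E2) cannot be dropped, even if all $G_L$ are nonsingular. Part (ii) shows that $L_*$ is optimal up to an absolute additive constant.

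The choice $J=\max\{2,\lceil\log\log N\rceil\}$ needs no tuning. It gives (3) for all large $N$ and all $\delta\ge2\exp(-N/\log^3N)$. For fixed dimensions, it takes $O(N\log^2N)$ arithmetic operations once the data-independent grid is listed. Appendix C treats several outputs.

## 6 Conclusion and future work

Correlated inputs do not slow the rate of learning stable selective SSMs anywhere below the threshold $b=2\log(1/\rho)$. Beyond the threshold, only a null set of systems is lost, provided one Gram matrix of logarithmic depth is nonsingular.

The result has two limitations. First, unlike [A], we do not give the constants in closed form, and under (E2) we claim no uniformity in $\theta_*$. Second, the grid size is exponential in $d$. Guarantees that are polynomial in the dimension are left for future work.

## A Table of constants

| Constant | Defined in |
|---|---|
| $n,m,d$ | Section 2 |
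| $r,J$ | Section 3 |
| $\rho,K_e,\Gamma,\tau,h,L_*,K_G,b$ | Section 4 |
| $\sigma,\omega_R$ | Section B.3 |
| $R_0,\mu,\Lambda$ | Section B.4 |

The letter $c$ denotes constants that may change between lines and do not depend on $N,\delta,J$.

## B Technical results and proofs

**Proof overview.** Section B.1 is algebraic, and Section B.2 supplies smoothness and concentration. Section B.3 proves identifiability, Section B.4 proves Theorem 5.1, and Section B.5 proves Theorem 5.2. We repeatedly use that a real-analytic matrix function on a connected open set attains its maximal rank almost everywhere.

### B.1 Formal series and their tangent spaces

A *series* is a family $f=(f_w)_{w\in Q^+}$ of matrices of one size, with $n_u$ columns. Define $T_qf$ by $(T_qf)_{qw}=f_w$ for $w\in Q^+$, with all other coefficients zero. View $B$ and $D$ as series supported on one-letter words. The *state series* $X_{vq}=A_vB_q$ and the Markov series $M=M_\theta$ satisfy
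$$
X=B+\sum_qA_qT_qX,\qquad M=D+\sum_qC_qT_qX.\tag{4}
$$
A dot denotes the derivative in a direction $\dot\theta$. Thus
$$
\dot M=\dot D+\sum_qT_q(C_q\dot X+\dot C_qX).\tag{5}
$$
Let $\mathcal T_\theta=\{\dot M:\dot\theta\in\mathbb R^d\}$. It contains every series $\dot D+\sum_q\dot C_qT_qX$. In particular, by (4),
$$
aX\in\mathcal T_\theta\quad\text{and}\quad aT_0X\in\mathcal T_\theta\qquad\text{for every row vector }a.\tag{6}
$$
The tangent space at $\theta$ to the orbit $\{S\cdot\theta\}$ is
$$
\mathcal N_\theta=\{(YA_q-A_qY,\ YB_q,\ -C_qY,\ 0)_q:\ Y\in\mathbb R^{n\times n}\}.
$$
These directions give $\dot M=0$.

**Lemma B.1.** *Let $\ell\ge1$, and let $W,W'$ be matrices with $n$ columns. Suppose that the columns of the $X_w$, $|w|\le\ell$, and the rows of the $WA_v$, $|v|\le\ell$, each span an $n$-dimensional space. If $W\dot X+W'X$ vanishes on words of length at most $2\ell+1$, then there is a matrix $Y$ with*
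$$
\dot A_q=YA_q-A_qY,\quad \dot B_q=YB_q,\quad \dot X=YX,\quad W'=-WY.
$$

*Proof.* For $|v|\le\ell$ and $1\le|w|\le\ell+1$, the coefficient of $vw$ gives
$$WA_v\dot X_w+(W\dot A_v+W'A_v)X_w=0.$$
Stack these equations over $v$ and apply a left inverse of the stacked $WA_v$. This gives one matrix $Y$ with $\dot X_w=YX_w$ for all $|w|\le\ell+1$.

One-letter words give $\dot B_q=YB_q$. For $|w|\le\ell$, the word $qw$ gives $YA_qX_w=\dot A_qX_w+A_qYX_w$. The columns of these $X_w$ span, so $\dot A_q=YA_q-A_qY$. Induction on the length now gives $\dot X=YX$. Finally, $(WY+W')X_w=0$ for $|w|\le\ell$, so $W'=-WY$. ∎

Take $\ell=n$, and let $W,W'$ stack all the $C_q$ and all the $\dot C_q$. For minimal $\theta$, we obtain
$$
\dot M=0\iff\dot\theta\in\mathcal N_\theta.\tag{7}
$$
In that case $\dim\mathcal N_\theta=n^2$, since $\dot X=YX$ determines $Y$. Hence $\dim\mathcal T_\theta=d-n^2$. Minimal models are dense and rank is lower semicontinuous, so
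$$
\dim\mathcal T_\theta\le d-n^2\quad\text{for every }\theta\in\mathbb R^d.\tag{8}
$$

For $m\ge2$, call $\theta$ *regular* if the spanning conditions of Lemma B.1 hold with $\ell=h$ and $W=C_1$. Regular models are minimal.

**Lemma B.2.** *Almost every $\theta$ is regular.*

*Proof.* Each condition says that a polynomial matrix has rank $n$, so one example for each suffices. Order words by length, and recall that $m^h\ge n$.

For the first condition, index a basis by the first $n$ words of $Q^+$, and put $e_w=0$ for the other words. Let $B_q$ have first column $e_q$, and let $A_qe_w=e_{qw}$. Then $X_w$ has first column $e_w$.

For the second, index a basis by the first $n$ words of $Q^*$, starting with the empty word $\epsilon$. Put $C_1=e_\epsilon^T$ and $e_v^TA_q=e_{vq}^T$. Then $C_1A_v=e_v^T$. ∎

**Lemma B.3.** *Let $\theta$ be regular and $g,g'\in\mathcal T_\theta$. If $g'-T_0g$ vanishes on words of length at most $L_*$, then $g'=T_0g$, and $g=aX$ for some row vector $a$.*

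*Proof.* First, an element of $\mathcal T_\theta$ that vanishes up to length $2h+2$ is zero. This follows from (5) and Lemma B.1, with $\ell=h$ and $W$ stacking all the $C_q$.

Write $g'$ as in (5). The hypothesis gives $\dot D=0$. It also shows that $C_q\dot X+\dot C_qX$ vanishes up to length $2h+2$ for $q\ne0$. Lemma B.1 with $W=C_1$ gives $\dot X=YX$. Hence $g'=\sum_qa_qT_qX$, where $a_q=C_qY+\dot C_q$.

The columns of the $X_w$, $|w|\le h$, span, so $a_q=0$ for $q\neq0$. By (6), the series $a_0X-g$ lies in $\mathcal T_\theta$. It vanishes up to length $2h+2$, so it is zero. ∎

### B.2 Smoothness and concentration

Define the *evaluation* of a series by
$$
(\operatorname{ev}f)[k]=\sum_{\ell\ge1}\Big(\sum_{|w|=\ell}f_w\mathbf z_w[k]\Big),
$$
whenever the outer sum converges absolutely in $L^\infty$. Then
$$
(\operatorname{ev}T_qf)[k]=\mathbf p_q[k]\,(\operatorname{ev}f)[k-1].\tag{9}
$$
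Put $\Pi_j[k]=A(\mathbf p[k-1])\cdots A(\mathbf p[k-j])$. As in [A], for $\ell\ge2$ the $\ell$-th group of $\operatorname{ev}M_\theta$ is
$$C(\mathbf p[k])\,\Pi_{\ell-2}[k]\,B(\mathbf p[k-\ell+1])\,\mathbf u[k-\ell+1].$$
On bounded sets with $\varrho\le\rho'$, where $\rho'\in(0,1)$, this group and its $\theta$-gradient are $O(\ell\rho'^{\,\ell})$. We may therefore differentiate term by term. After a change of basis, we obtain on all of $\Theta$
$$\operatorname{ev}M_\theta=\mathbf y_\theta,\qquad \operatorname{ev}\dot M=d\mathbf y_\theta[\dot\theta].$$
Assumption 4.3 now gives
$$
\mathcal L(\theta):=\|\mathbf y-\mathbf y_\theta\|^2=\mathcal L(\theta_*)+\|\mathbf y_\theta-\mathbf y_*\|^2.\tag{10}
$$

For a Borel function $\Phi$ on $\mathcal E^{\mathbb N}$, write $\Phi[k]=\Phi(\mathbf e[k],\mathbf e[k-1],\dots)$. Let $\mathrm{Lip}_j\Phi$ be its Lipschitz constant in the argument $\mathbf e[k-j]$. Let $\mathcal B$ be the Banach space with norm
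$$\|\Phi\|_{\mathcal B}=\sup|\Phi|+\sum_{j\ge0}\mathrm{Lip}_j\Phi.$$
This norm is submultiplicative, also for matrix-valued functions, and is unchanged by a time delay.

**Lemma B.4 (Smoothness).** *The maps $\theta\mapsto\mathbf y_\theta$ and $\theta\mapsto(\mathbf y-\mathbf y_\theta)^2$ are real analytic from $\Theta$ to $\mathcal B$. On $\mathcal K_R$, the second has norm at most $cR^{10}$, with $c$ independent of $R$.*

*Proof.* On $\mathcal K_R$, we have $\|\Pi_j\|_{\mathcal B}\le\varrho^j+Rj\varrho^{j-1}$. These bounds sum to at most $2R^3$.

The operator $(\mathcal A_\theta\Phi)[k]=A(\mathbf p[k-1])\Phi[k-1]$ is linear in $\theta$, and its $j$-th power has norm at most $\|\Pi_j\|_{\mathcal B}$. So $I-\mathcal A_\theta$ has an inverse of norm at most $2R^3$. Applying this inverse to $B(\mathbf p[k-1])\mathbf u[k-1]$ gives $\mathbf x_\theta$. Therefore $\|\mathbf y_\theta\|_{\mathcal B}\le cR^5$. Including the noise terms shows that $\mathbf y\in\mathcal B$.

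Operator inversion is analytic, which proves analyticity on $\{\varrho<1\}$. A change of basis extends it to $\Theta$. ∎

**Lemma B.5 (Concentration).** *Assume (2) and fix $R\ge2$. Each of the following holds with probability at least $1-\delta/2$:*
$$
\max_{\mathcal G}|\widehat{\mathcal L}-\mathcal L|\le \frac cJ,\qquad\qquad
\sup_{\mathcal K_R}|\nabla\widehat{\mathcal L}-\nabla\mathcal L|\le c_R\sqrt{\frac{\log(2/\delta)}N}.
$$

*Proof.* Take $\Phi\in\mathcal B$ and condition on the phase. Put $\gamma_j=0$ for $j<0$. Changing $\boldsymbol\xi[t]$ changes $\sum_{k=0}^{N-1}\Phi[k]$ by at most
$$a_t=\sum_{k=0}^{N-1}\sum_j\gamma_{k-j-t}\,\mathrm{Lip}_j\Phi.$$
We have $a_t\le\Gamma\|\Phi\|_{\mathcal B}$ and $\sum_ta_t\le N\Gamma\|\Phi\|_{\mathcal B}$.

The bounded-differences inequality (McDiarmid, 1989) bounds the probability of a deviation $s$ from the conditional mean by $2\exp(-2s^2/\sum_ta_t^2)$. It extends to countably many variables by martingale convergence. The conditional means of $\Phi[k]$ are $\tau$-periodic with average $\mathbb E\Phi[0]$. Their sum is therefore within $2\tau\sup|\Phi|$ of $N\,\mathbb E\Phi[0]$. In sub-Gaussian norm, this gives
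$$
\Big\|\frac1N\sum_{k=0}^{N-1}\Phi[k]-\mathbb E\Phi[0]\Big\|_{\psi_2}\le \frac{c\|\Phi\|_{\mathcal B}}{\sqrt N}.\tag{11}
$$

Define $\widetilde{\mathcal L}$ as $\widehat{\mathcal L}$, with $\mathbf y_\theta$ in place of $\hat{\mathbf y}_\theta$. We have
$$\mathbf y_\theta[k]-\hat{\mathbf y}_\theta[k]=C(\mathbf p[k])\Pi_k[k]\mathbf x_\theta[0].$$
On $\mathcal K_R$, this is at most $cR^3(1-1/R)^k$, and its gradient is at most $c_R(k+1)(1-1/R)^k$. Also $|\mathbf y_\theta[k]|\le cR^3$. Hence $|\widehat{\mathcal L}-\widetilde{\mathcal L}|\le cR^7/N$ and $|\nabla\widehat{\mathcal L}-\nabla\widetilde{\mathcal L}|\le c_R/N$ on $\mathcal K_R$.

The grid has at most $(2J^2+1)^d$ points. By (11), Lemma B.4 and a union bound, with probability at least $1-\delta/2$,
$$
\max_{\mathcal G}|\widehat{\mathcal L}-\mathcal L|\le cJ^{10}\sqrt{\frac{\log J+\log(2/\delta)}N}+\frac{cJ^7}N\le\frac cJ.
$$
The last step uses (2).

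By Lemma B.4, the gradient of $(\mathbf y-\mathbf y_\theta)^2$ is bounded and Lipschitz from $\mathcal K_R$ to $\mathcal B^d$. By (11), each coordinate of $\nabla\widetilde{\mathcal L}-\nabla\mathcal L$ has sub-Gaussian norm at most $c_R/\sqrt N$. Its increments have sub-Gaussian norm at most $c_R|\theta-\theta'|/\sqrt N$.

Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) applies to a process on a ball of radius $R$ in $\mathbb R^d$ whose increments have sub-Gaussian norm at most $\alpha|\theta-\theta'|$. It bounds the oscillation by $c\alpha R(\sqrt d+s)$ with probability at least $1-2e^{-s^2}$, and the same bound holds on subsets of the ball. Applying it to each coordinate proves the second claim. ∎

### B.3 From excitation to identifiability

Let $\mathcal O$ be the orbit of $\theta_*$. For $\vartheta=S\cdot\theta_*$, we have
$$S=\mathsf R(\vartheta)\mathsf R(\theta_*)^{-1},\qquad S^{-1}=\mathsf O(\theta_*)^{-1}\mathsf O(\vartheta).$$
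So $\mathcal O$ is closed, and $S,S^{-1}$ are bounded on its bounded subsets.

Call the input *informative* if:

**(I1)** whenever $\varrho(\theta)<1$, $\varrho(\theta)\le r$ and $\mathbf y_\theta=\mathbf y_*$, we have $\theta\in\mathcal O$;

**(I2)** whenever $d\mathbf y_{\theta_*}[\dot\theta]=0$, we have $\dot\theta\in\mathcal N_{\theta_*}$.

Define
$$
\begin{aligned}
\omega_R(s)&=\sup\{\operatorname{dist}(\theta,\mathcal O):\theta\in\mathcal K_R,\ \varrho(\theta)\le r,\ \|\mathbf y_\theta-\mathbf y_*\|\le s\},\\
\sigma&=\min\{\|d\mathbf y_{\theta_*}[\dot\theta]\|:|\dot\theta|=1,\ \dot\theta\perp\mathcal N_{\theta_*}\}.
\end{aligned}
$$
By compactness, (I1) gives $\omega_R(s)\to0$ as $s\to0$, and (I2) gives $\sigma>0$.

#### B.3.1 Every system below the threshold

**Proposition B.6.** *Under (E1) with $r=\rho$, the input is informative. Over all input laws with the same $K_e,K_G,b$, the convergence $\omega_R(s)\to0$ is uniform, and $\sigma$ is bounded away from zero.*

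*Proof.* Consider two kinds of series:

- $f=M_\theta-M_{\theta_*}$, with $\theta\in\mathcal K_R$ and $\varrho(\theta)\le\rho$;
- $f=dM_{\theta_*}[\dot\theta]$, with $|\dot\theta|=1$ and $\dot\theta\perp\mathcal N_{\theta_*}$.

In both cases, the words longer than $L$ contribute at most $c_RL\rho^L$ to $\operatorname{ev}f$. Let $f_{\le L}$ be the vector of the other coefficients. Their contribution has norm at least $\lambda_{\min}(G_L)^{1/2}|f_{\le L}|$. So
$$
|f_{\le L}|\le K_G^{1/2}e^{bL/2}\big(\|\operatorname{ev}f\|+c_RL\rho^L\big).
$$
Take a sequence of series of one kind with $\|\operatorname{ev}f_i\|\to0$, allowing the input law to vary with $i$. Pass to any subsequence along which the parameters converge. The limit series satisfies
$$|f_{\le L}|\le c_RK_G^{1/2}L(e^{b/2}\rho)^L\quad\text{for every }L.$$
The left side is nondecreasing in $L$, and $e^{b/2}\rho<1$. Hence $f=0$.

For the first kind, (R) puts the limit parameter in $\mathcal O$. For the second kind, (7) gives a contradiction. These two facts prove the claims. ∎

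#### B.3.2 Almost every system from one Gram matrix

Assume $m\ge2$ and $G_{L_*}\succ0$. Put $V_\theta=\mathcal T_\theta+T_0\mathcal T_\theta$.

**Lemma B.7.** *For almost every $\theta\in\Theta$, the map $\operatorname{ev}$ is injective on $V_\theta$.*

*Proof.* Let $k_*=\max_\theta\dim V_\theta$. The space $V_\theta$ is spanned by $2d$ series whose coefficients are polynomials in $\theta$, so this maximum is attained almost everywhere. Fix a regular $\theta\in\Theta$ that attains it.

By Lemma B.3, no nonzero element of $V_\theta$ vanishes up to length $L_*$. Filter $V_\theta$ by the length of the shortest word with a nonzero coefficient, and lift bases of the successive quotients. This gives a basis $f_1,\dots,f_{k_*}$ and lengths $\ell_i\le L_*$. Each $f_i$ vanishes on words shorter than $\ell_i$, and the restrictions $f_i^\sharp$ to words of length $\ell_i$ are linearly independent. Since $G_{L_*}\succ0$, the $\operatorname{ev}f_i^\sharp$ are linearly independent too.

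For $0<t\le1$, let $\theta_t=(tA_q,B_q,tC_q,D_q)_q\in\Theta$, and put $(\Sigma_tf)_w=t^{|w|-1}f_w$. The identity $M_{\theta_t}=\Sigma_tM_\theta$ holds for every model, and differentiating it gives $\mathcal T_{\theta_t}=\Sigma_t\mathcal T_\theta$. Also $\Sigma_tT_0=tT_0\Sigma_t$. Hence $V_{\theta_t}=\Sigma_tV_\theta$.

By absolute convergence,
$$
t^{1-\ell_i}\operatorname{ev}\Sigma_tf_i\longrightarrow\operatorname{ev}f_i^\sharp\qquad(t\to0).
$$
Thus $\dim\operatorname{ev}V_{\theta_t}=k_*$ for small $t$.

By (9), $\dim\operatorname{ev}V_\theta$ is the rank of the Gram matrix of the $2d$ variables $\partial_i\mathbf y_\theta[0]$ and $\partial_i\mathbf y_\theta[-1]$. This matrix is analytic on the connected set $\Theta$, and has rank $k_*$ at one point. So $\dim\operatorname{ev}V_\theta\ge k_*\ge\dim V_\theta$ almost everywhere. ∎

**Proposition B.8.** *There is a null set $\mathcal Z\subset\Theta$ such that every $\theta\in\Theta\setminus\mathcal Z$ has the following properties. It is minimal, $\ker d\mathbf y_\theta=\mathcal N_\theta$, and every $\theta'\in\Theta$ with $\mathbf y_{\theta'}=\mathbf y_\theta$ is of the form $S\cdot\theta$.*

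These properties are invariant under a change of basis. Hence (E2) implies that the input is informative.

*Proof.* The set $\{(\theta,\theta')\in\Theta^2:\mathbf y_\theta=\mathbf y_{\theta'}\}$ is the zero set of the analytic function $\|\mathbf y_\theta-\mathbf y_{\theta'}\|^2$. Such a set is a countable union of analytic submanifolds $Z_i$ (Bierstone & Milman, 1988, §2). By Sard's theorem, the critical values of each projection $Z_i\ni(\theta,\theta')\mapsto\theta$ form a null set.

Let $\mathcal Z$ be the union of these null sets and those of Lemmas B.2 and B.7. Fix $\theta\notin\mathcal Z$. It is regular, hence minimal. Injectivity of $\operatorname{ev}$ on $\mathcal T_\theta$ and (7) give $\ker d\mathbf y_\theta=\mathcal N_\theta$. Now suppose $\mathbf y_{\theta'}=\mathbf y_\theta$, with $(\theta,\theta')\in Z_i$.

*Step 1: the evaluated tangent spaces agree.* The projection is a submersion at $(\theta,\theta')$. So every $\dot\theta$ lifts to a tangent vector $(\dot\theta,\dot\theta')$ of $Z_i$, and then $d\mathbf y_\theta[\dot\theta]=d\mathbf y_{\theta'}[\dot\theta']$. Hence $\operatorname{ev}\mathcal T_\theta\subset\operatorname{ev}\mathcal T_{\theta'}$. The first space has dimension $d-n^2$. By (8), the two spaces are equal.

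*Step 2: the states are linearly related.* Let $X'_j$ be a row of the state series $X'$ of $\theta'$. By (6) and Step 1, there are $g,g'\in\mathcal T_\theta$ with
$$\operatorname{ev}g=\operatorname{ev}X'_j,\qquad \operatorname{ev}g'=\operatorname{ev}T_0X'_j.$$
By (9), $\operatorname{ev}(g'-T_0g)=0$. Lemma B.7 gives $g'=T_0g$, and Lemma B.3 then gives $g=aX$. Collecting these rows $a$ gives a matrix $S$ with $\operatorname{ev}X'=S\operatorname{ev}X$.

*Step 3: $S$ is a change of basis.* Evaluate (4) for both models, and use (9) and Step 2. The two series
$$
(B'-SB)+\sum_q(A'_qS-SA_q)T_qX,\qquad (D'-D)+\sum_q(C'_qS-C_q)T_qX
$$
have zero evaluation. Their rows lie in $\mathcal T_\theta$, so they are zero. The columns of the $X_w$ span $\mathbb R^n$, and therefore
$$B'_q=SB_q,\quad A'_qS=SA_q,\quad C'_qS=C_q,\quad D'_q=D_q.$$
If $Sx=0$, then $C_qA_vx=C'_qA'_vSx=0$ for all $q,v$, so $x=0$. Thus $S$ is invertible and $\theta'=S\cdot\theta$. ∎

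#### B.3.3 Every system with analytic features

**Proposition B.9.** *Under (E3), the input is informative.*

*Proof.* Let $f=M_\theta-M_{\theta_*}$ with $\varrho(\theta)<1$, or let $f=dM_{\theta_*}[\dot\theta]$. Suppose $\operatorname{ev}f=0$. By (R) and (7), it suffices to prove $f=0$.

In both cases, $f$ is the Markov series of a system of dimension $\nu=2n$. The process $\operatorname{ev}f$ is its output along the state $(\mathbf x_\theta,\mathbf x_{\theta_*})$ or $(\mathbf x_{\theta_*},d\mathbf x_{\theta_*}[\dot\theta])$. Its transition matrix is block triangular, with spectral radius below one on $\mathcal P$.

For $s\in U^j$, let $E_j(s)$ be the set of initial states whose first $j$ outputs vanish under the inputs $\psi(s_1),\dots,\psi(s_j)$. Put $E_0=\mathbb R^\nu$. Each $E_j(s)$ is the solution set of a linear system with coefficients analytic in $s$. Its coefficient matrix and augmented matrix have almost everywhere constant ranks.

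The set of $s$ with $E_{\nu+1}(s)\ne\emptyset$ has probability one, and so has positive Lebesgue measure. The two generic ranks are therefore equal. Thus $E_0,\dots,E_{\nu+1}$ are nonempty almost everywhere. Their generic dimensions are nonincreasing and lie in $\{0,\dots,\nu\}$. So for some $j\le\nu$,
$$
E_j(s_1,\dots,s_j)=E_{j+1}(s_1,\dots,s_{j+1})\neq\emptyset\quad\text{for almost every }s.\tag{12}
$$

By Fubini's theorem, fix $s_1,\dots,s_j$ such that, for almost every finite continuation, (12) holds on every window of length $j+1$. Start from a state in $E_j(s_1,\dots,s_j)$. By (12), its successor lies in $E_j(s_2,\dots,s_{j+1})$, and by induction all outputs vanish. The state reached after $j$ steps therefore gives zero output for almost every continuation. By continuity, it does so for every continuation.

The set of states with this last property is thus nonempty. It is also closed and invariant under the dynamics. Repeating the input $s^\circ$ drives any state to $0$, so $0$ has the property.

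Subtract the last zero-state output for $(s_2,\dots,s_\ell)$ from that for $(s_1,\dots,s_\ell)$. This gives $\sum_{|w|=\ell}f_wz_w=0$ on $U^\ell$. Since $G_1\succ0$, the functions $p_qu^{(l)}$ are linearly independent on $U$, and hence so are the $p_q$. The coordinates of the $z_w$, $|w|=\ell$, are tensor products of these families, so they are linearly independent. Hence $f=0$. ∎

### B.4 Proof of Theorem 5.1

The input is informative by Propositions B.6, B.8 and B.9. Throughout, $J_0$ is taken sufficiently large.

**Coarse search.** Multiply the matrices $A_q$ of $\theta_*$ by $1-mn/(\rho J)$, and round all entries to $J^{-1}\mathbb Z$. Rounding changes $\varrho$ by at most $mn/J$. The resulting model $\theta^\circ$ has $\varrho(\theta^\circ)\le\rho$, $|\theta^\circ-\theta_*|\le c/J$ and $\kappa(\theta^\circ)\le c$. So $\theta^\circ\in\mathcal G$.

Work on the first event of Lemma B.5. Comparing $\theta^{(0)}$ with $\theta^\circ$ and using (10) gives
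$$
\|\mathbf y_{\theta^{(0)}}-\mathbf y_*\|^2+\kappa(\theta^{(0)})/J\le R_0/J
$$
for a constant $R_0\ge2$. Write $d_t=\operatorname{dist}(\theta^{(t)},\mathcal O)$. Then
$$
\theta^{(0)}\in\mathcal K_{R_0},\qquad d_0\le\omega_{R_0}\big(\sqrt{R_0/J}\big).\tag{13}
$$
The last bound tends to zero as $J\to\infty$.

**Local geometry.** The function $\varrho$ is $\sqrt m$-Lipschitz. With $a=1/(4\sqrt mR_0)$, the ball of radius $2a$ about $\theta^{(0)}$ therefore lies in $\mathcal K_{2R_0}$.

Suppose $|\theta-\theta^{(0)}|\le a$ and $\operatorname{dist}(\theta,\mathcal O)\le a$. Let $\vartheta=S\cdot\theta_*$ be a nearest point of $\mathcal O$, and put $\Delta=\theta-\vartheta$. Then $\vartheta\in\mathcal K_{2R_0}$ and $\Delta\perp\mathcal N_\vartheta$.

The action of $S$ is linear, preserves outputs, and maps $\mathcal N_{\theta_*}$ onto $\mathcal N_\vartheta$. Since $S$ and $S^{-1}$ are bounded, there is a constant $\mu>0$ with
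$$
\|d\mathbf y_\vartheta[\Delta]\|^2\ge\sigma^2\operatorname{dist}(S^{-1}\cdot\Delta,\mathcal N_{\theta_*})^2\ge\mu|\Delta|^2 .
$$
By Lemma B.4, both $\mathbf y_\theta-\mathbf y_*$ and $d\mathbf y_\theta[\Delta]$ are within $c|\Delta|^2$ of $d\mathbf y_\vartheta[\Delta]$. So (10) gives $\langle\nabla\mathcal L(\theta),\Delta\rangle\ge2\mu|\Delta|^2-c|\Delta|^3$. There are thus constants $a'\in(0,a]$ and $\Lambda$ such that, for $|\Delta|\le a'$,
$$
\langle\nabla\mathcal L(\theta),\Delta\rangle\ge\mu|\Delta|^2,\qquad|\nabla\mathcal L(\theta)|\le\Lambda|\Delta|.
$$
For $J\ge\Lambda^2/\mu$, expanding the square gives
$$
|\Delta-J^{-1}\nabla\mathcal L(\theta)|\le\Big(1-\frac\mu{2J}\Big)|\Delta|.\tag{14}
$$

**Refinement.** Work also on the second event of Lemma B.5, with $R=2R_0$. The two events hold together with probability at least $1-\delta$. Write $\varepsilon=c\sqrt{\log(2/\delta)/N}$ for the bound on the gradient error. By (2), $\varepsilon\le cJ^{-11}/\log N$.

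We claim that every iterate satisfies $|\theta^{(t)}-\theta^{(0)}|\le a$ and $d_t\le a'$. Suppose this holds before step $t$. By (14), $d_{s+1}\le(1-\mu/(2J))d_s+\varepsilon/J$ for $s<t$. Hence
$$
d_t\le\Big(1-\frac\mu{2J}\Big)^td_0+\frac{2\varepsilon}\mu,
$$
$$
|\theta^{(t)}-\theta^{(0)}|\le\sum_{s<t}\frac{\Lambda d_s+\varepsilon}J\le\frac{2\Lambda d_0}\mu+\frac tJ\Big(1+\frac{2\Lambda}\mu\Big)\varepsilon .
$$
We have $t/J\le2J\log N$. By (13), both bounds tend to zero as $J\to\infty$, uniformly in $t,N,\delta$. This proves the claim by induction.

For $J\ge2/\mu$, the last iterate satisfies
$$\operatorname{dist}(\hat\theta,\mathcal O)\le \frac1N+\frac{2\varepsilon}\mu.$$
Its nearest point lies in the compact set $\mathcal O\cap\mathcal K_{2R_0}$. The map $\mathrm{HK}$ is constant on $\mathcal O$ and smooth near it, so it is Lipschitz near this compact set. This proves (3).

The law of $\mathbf e$ entered only through $K_e,\Gamma,\tau,\sigma,\omega_{R_0}$. The last assertion of the theorem therefore follows from Proposition B.6. ∎

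### B.5 Proof of Theorem 5.2

In (i) and (ii), take both noises to be zero.

**(i) The threshold.** Let $n_p=n_u=2$ and $\mathcal P=[-1,1]^2$. Let all the variables $\mathbf p_1[k],\mathbf p_2[k],\mathbf u^{(1)}[k]$ be independent uniform signs. Define the second input through the stationary solution of
$$
\mathbf x[k+1]=\rho\,\mathbf p_2[k]\mathbf x[k]+\mathbf u^{(1)}[k],\qquad\mathbf u^{(2)}[k]=\mathbf p_1[k]\mathbf x[k].
$$
This generator is a contraction, so it satisfies both Assumption 4.2 and the generator assumption of [A].

For $\alpha>0$, take $A_2=\rho$, $B_0=(1,0)$, $C_1=\alpha$ and $D_0=(0,-\alpha)$, with all other matrices zero. These models are minimal and pairwise non-isomorphic. Each has output $\alpha(\mathbf p_1\mathbf x-\mathbf u^{(2)})=0$.

It remains to bound $G_L^{-1}$. Add a letter $3$, with $\mathbf p_3=\mathbf p_1\mathbf p_2$. For $w\in\{0,1,2,3\}^+$, let $\chi_w$ be the first coordinate of $\mathbf z_w[0]$. These variables are distinct products of independent signs, so they are orthonormal.

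Put $\bar0=1$, $\bar1=0$ and $\bar2=3$, so that $\mathbf p_q\mathbf p_1=\mathbf p_{\bar q}$. Unrolling $\mathbf x$ gives, for $v\in Q^*$ and $q\in Q$,
$$
\mathbf z^{(2)}_{vq}[0]=\sum_{j\ge0}\rho^j\chi_{v\,\bar q\,2^j\,0},
$$
where $2^j$ denotes $j$ copies of the letter $2$. Since $\bar q\ne2$, the word $v\,\bar q\,2^j\,0$ determines $v,q,j$. Different second-input regressors therefore involve disjoint sets of the $\chi_w$.

After a permutation, $G_L$ is thus block diagonal. Apart from blocks equal to $1$, each block belongs to one $\mathbf z^{(2)}_{vq}$ and the first $i$ terms of its expansion, where $0\le i<L$. Put $a=(1,\rho,\dots,\rho^{i-1})^T$ and $s=\rho^{2i}/(1-\rho^2)$. The block and its inverse are
$$
\begin{pmatrix}I&a\\a^T&|a|^2+s\end{pmatrix},\qquad
\begin{pmatrix}I+aa^T/s&-a/s\\-a^T/s&1/s\end{pmatrix}.
$$
Every absolute column sum of the inverse is at most
$$
1+\frac{1+(1-\rho)^{-1}}s=1+(2-\rho)(1+\rho)\rho^{-2i}\le4\rho^{-2L}.
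$$

**(ii) The depth.** Take a de Bruijn cycle of order $L+1$ over $Q$. This is a cyclic sequence of length $\tau=m^{L+1}\le n^2$ that contains each word of length $L+1$ once. Let $\mathbf a[k]$ traverse it from a uniform starting position. Any $L+1$ consecutive letters are then independent and uniform.

Choose affinely independent points $p^{[0]},\dots,p^{[n_p]}\in\mathcal P$, and a nonzero function $g$ on $Q$ with zero sum. Put $\mathbf p[k]=p^{[\mathbf a[k]]}$ and $\mathbf u[k]=g(\mathbf a[k-1])$. The regressors of length $\ell$ are an invertible linear transform of the variables
$$
g(\mathbf a[k-\ell])\,\mathbb 1\{(\mathbf a[k],\dots,\mathbf a[k-\ell+1])=w\},\qquad w\in Q^\ell .
$$
For $\ell\le L$, these variables are nonzero and mutually orthogonal. Those of equal length have disjoint supports. Of two with different lengths, the longer has a centered factor that is independent of all the other factors. Hence $G_L\succ0$.

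The output is a function of the phase, so $\theta\mapsto\mathbf y_\theta$ takes values in $\mathbb R^\tau$. On some open set of minimal models, this map has constant rank $k\le\tau$. By the rank theorem, there are local coordinates in which it depends only on the first $k$ coordinates.

Suppose a learner is consistent almost everywhere. By Fubini's theorem, it is consistent at almost every point of some slice obtained by fixing these $k$ coordinates. All models in the slice generate the same data. So almost all of them have the same Markov parameters, and lie in one orbit by (R). An orbit has dimension $n^2$, whereas the slice has dimension
$$d-k\ge2(n+1)^2-n^2>n^2.$$
This is a contradiction.

**(iii) The rate.** We use Le Cam's two-point method. Let $\mathbf w=0$. Let $\mathbf v$ be i.i.d. and independent of the input, with density $g^2$, where $g(v)=\cos(\pi v/2)\mathbb 1\{|v|\le1\}$. The Hellinger affinity between this density and its shift by $s$ is
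$$
1-\tfrac12\int\big(g(v)-g(v-s)\big)^2dv\ \ge\ 1-\tfrac{s^2}2\int (g')^2\ =\ 1-\frac{\pi^2s^2}8 .
$$
Given the input, the outputs of $\theta$ and $\theta'$ differ by shifts of size at most $\varepsilon K_e$. The two sample laws therefore have affinity at least
$$\Big(1-\frac{\log(1/\delta)}{8N}\Big)^N\ge\delta^{1/4}.$$
The two error probabilities of any test sum to at least half the squared affinity (Tsybakov, 2009, §2.4). One of them is thus at least $\sqrt\delta/4>\delta$. Apply this to the test that picks the model whose $D_0$ is nearer to the estimate. ∎

## C Multi-output LPV systems

Theorem 5.1 also holds with $n_y$ outputs, using the squared Euclidean loss and $d=m(n+n_y)(n+n_u)$. Lemma B.1, equation (7), Sections B.2 and B.4, and Propositions B.6 and B.9 apply as written to series with $n_y$ rows.

For (E2), let $\mathcal Z$ consist of the models for which some single-output subsystem lies in the null set of Proposition B.8. This set is null by Fubini's theorem. Let $\theta\notin\mathcal Z$.

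If $\mathbf y_{\theta'}=\mathbf y_\theta$, each output gives a change of basis $S$ with $X'=SX$. These matrices coincide, because the columns of the $X_w$ span $\mathbb R^n$. Hence $\theta'=S\cdot\theta$.

If $d\mathbf y_\theta[\dot\theta]=0$, every row of $\dot M$ vanishes by Lemma B.7. Then (7) gives $\dot\theta\in\mathcal N_\theta$. The input is therefore informative, and Section B.4 applies. ∎
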